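# Subexponential Error in Tensor Interpolative Decomposition Using Complex Rank-One Sketches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized tensor interpolative decomposition (ID) reduces an $N$-way CP tensor from $R$ terms to $K$ terms by selecting columns of a sketch with rank-one rows. Existing guarantees for such sketches are exponential in $N$, either in the number of rows or in the error. We show that $K$ complex Gaussian rows give an error within a factor $\mathrm{poly}(R)\exp(O(\sqrt{N\log R}))$ of the $(K+1)$st singular value. When $K$ is small compared with $R$, this is optimal among rank-one sketches of comparable size, including the constant in the exponent. With real Gaussian rows the factor can be $2^{N/2-o(N)}$, and with TensorSketch it can be exponential already for $R=2$. The main tool is a sharp inequality for fractional moments of complex Gaussian matrices.

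## 1 Introduction

Computations with CP tensors tend to increase the number of terms, so they require repeated rank reduction. The tensor ID of Biagioni et al. (2015) does this by keeping a subset of the terms, chosen from a random sketch. Those authors noted that standard arguments call for a number of sketch rows exponential in the order $N$. They found that the method does much better in experiments, and left the explanation open. Malik and Becker (2020) gave the first guarantee. It uses TensorSketch with at least $2(2+3^N)\beta K^2$ rows for failure probability $1/\beta$, whereas their experiments use $K+10$ rows.

We ask how much accuracy tensor ID must lose if the number of rows stays near $K$ while $N$ grows. The problem has two features that general embedding theory does not use. An ID is unchanged when the sketch is rescaled, so it does no harm if all vectors shrink by the same exponential factor. Also, every vector that matters is a combination of the same $R$ rank-one tensors. The difficulty is that these combinations can involve arbitrarily large cancellation.

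Our contributions are as follows:

- We prove that a complex Gaussian sketch with no oversampling loses a factor subexponential in $N$ whenever $\log R=o(N)$. No conditioning assumption is made on the terms.
- We prove a matching lower bound for every sketch with rank-one rows.
- We prove that the real Gaussian sketch and TensorSketch lose exponential factors. We also show that every real rank-one sketch with subexponentially many rows distorts some span of $N+1$ rank-one tensors exponentially.
- We prove a sharp Khintchine-type inequality for complex Gaussian matrices, on which the upper bounds rest.

### 1.1 Tensors and Notation

We consider a real CP tensor
$$\mathcal X=\sum_{r=1}^R\lambda_r\,a_r^{(1)}\circ\cdots\circ a_r^{(N)},$$
with unit vectors $a_r^{(n)}\in\mathbb R^{I_n}$, and write $\tilde I=I_1\cdots I_N$. Let $M\in\mathbb R^{\tilde I\times R}$ have columns $\lambda_r\,a_r^{(1)}\otimes\cdots\otimes a_r^{(N)}$, so that $\operatorname{vec}\mathcal X=M\mathbf 1$.

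We write $[K]=\{1,\dots,K\}$, and $M_{:\mathbf j}$ for the columns of $M$ listed in $\mathbf j$. The norm $\|\cdot\|$ is the Euclidean or spectral norm. Further, $\sigma_{\min}(A)=\min_{\|x\|=1}\|Ax\|$ and $\kappa(A)=\|A\|/\sigma_{\min}(A)$. A standard complex Gaussian $g$ has $\mathbb E|g|^2=1$, so $\mathbb E|g|^{2\theta}=\Gamma(1+\theta)$ for $\theta>-1$. Euler's constant is $\gamma$. For $x>1$ we define
$$\Phi(x)=\sqrt x\,\exp\!\Big(\pi\sqrt{N\log x/12}\Big).$$

### 1.2 Interpolative Decomposition

We compute matrix IDs with the strong rank-revealing QR factorization (SRRQR).

**Fact 1** (Gu and Eisenstat, 1996; see also Martinsson et al., 2011). *Let $Y$ be a real matrix with $R>K$ columns, and let $\nu=2\sqrt{KR}$. SRRQR yields $K$ distinct indices $\mathbf j$ and a matrix $P\in\mathbb R^{K\times R}$ such that*

1. *$P_{:\mathbf j}$ is the identity, and all entries of $P$ have magnitude at most 2;*
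2. *$\|Y_{:\mathbf j}P-Y\|\le\nu\,\sigma_{K+1}(Y)$;*
3. *$\sigma_i(Y_{:\mathbf j})\ge\sigma_i(Y)/\nu$ for $i\in[K]$.*

If $Y$ has rank below $K$, one uses the rank in place of $K$ and pads $\mathbf j$ with further indices.

For a complex matrix $\Omega$, let $\Omega_{\mathbb R}$ be $\operatorname{Re}\Omega$ stacked on $\operatorname{Im}\Omega$. Then $\|\Omega_{\mathbb R}x\|=\|\Omega x\|$ for real $x$. Apart from this stacking, Algorithm 1 is the method of Biagioni et al. (2015).

> **Algorithm 1** (Sketched tensor ID)
>
> **Input:** CP tensor $\mathcal X$, target rank $K<R$, sketch $\Omega\in\mathbb C^{L\times\tilde I}$.
>
> 1. Compute $Y=\Omega_{\mathbb R}M$ from the factors of $\mathcal X$.
> 2. Compute $P$ and $\mathbf j$ from $Y$ as in Fact 1.
> 3. Return $\hat{\mathcal X}$, made of the terms $j_1,\dots,j_K$ with weights $\lambda_{j_k}\sum_r p_{kr}$.

The output is real, and $\operatorname{vec}(\hat{\mathcal X}-\mathcal X)=(M_{:\mathbf j}P-M)\mathbf 1$. We call $\|\hat{\mathcal X}-\mathcal X\|_F/\sigma_{K+1}(M)$ the *loss*.

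### 1.3 Rank-One Sketches

A *rank-one sketch* is a random matrix, independent of the input, each of whose rows has the form $(\omega_1\otimes\cdots\otimes\omega_N)^\top$ with nonzero $\omega_n\in\mathbb C^{I_n}$. Any dependence among the factors and rows is allowed. In the *real* and *complex Gaussian sketches*, all factors are independent standard Gaussian vectors over the respective field.

TensorSketch (Pham and Pagh, 2013) is a real matrix $T$ built from independent uniform hash values $h_n(i)\in[L]$ and signs $s_n(i)$. After a unitary discrete Fourier transform, its $k$th row is
$$L^{-1/2}\bigotimes_{n=1}^N\big(s_n(i)\,e^{-2\pi\mathrm i k h_n(i)/L}\big)_{i\in[I_n]}.\tag{1}$$
This transform does not change $Y^\top Y$, so TensorSketch is also a rank-one sketch for our purposes.

## 2 Other Related Work

The best guarantees we know for rank-one sketches treat arbitrary subspaces. Beretta and Musco (2026) embed a $K$-dimensional subspace with $2^{O(N)}K(\log K)^{N+1}$ rows, at fixed accuracy and confidence. Camaño et al. (2025) obtain constant injectivity with $O(C^NK)$ rows, or exponentially small injectivity with $O(K)$ rows. The latter gives exponential error factors. Meyer et al. (2025) prove exponential lower bounds for rank-one queries to general matrices. They trace these to the exponentially small inner products between random Kronecker vectors. We show that, for a complex Gaussian sketch, this shrinkage is nearly uniform over the span of $R$ rank-one tensors.

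Complex factors are known to improve the base of the exponential from $3$ to $2$ (Wacker et al., 2023; Sharma et al., 2026). We take the stacking of real and imaginary parts from Wacker et al. The dependence on $N$ can be made polynomial by giving up rank-one rows, using trees of sketches (Ahle et al., 2020) or tensor trains of rank proportional to $N$ (Cazeaux et al., 2026; Camaño et al., 2026). Those methods give stronger guarantees than any rank-one sketch can. Our subject is the simpler sketch already used for tensor ID.

Our moment inequality belongs with the noncommutative Khintchine inequalities (Lust-Piquard and Pisier, 1991; Pisier and Ricard, 2017). Sharp constants were found by Buchholz (2001) for even exponents and by Haagerup and Musat (2007) for the trace norm. Below exponent 2, the usual upper bound has constant 1, which is too large for us. For square matrices with iid entries and exponent 1, our inequality follows from the monotonicity result of Baslingker and Dan (2026). We have not found the general case in the literature. Iterating a Khintchine inequality over the modes is an idea of Haagerup and Pisier (1993); see also Bandeira et al. (2025).

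Our real counterexamples use the fact that $\sin(x_1+\dots+x_N)$ is a short sum of real separable functions as well as a sum of two complex ones (Beylkin and Mohlenkamp, 2005). A related obstruction explains the failure of the quantum de Finetti theorem over the reals (Caves et al., 2002).

## 3 Tensor ID Using a Complex Gaussian Sketch

Proposition 1 is our main guarantee. It is proved, together with Proposition 2, in Section 6.3.

**Proposition 1** (Complex Gaussian tensor ID). *Let $\Omega$ be a complex Gaussian sketch with $L\ge K$ rows, and let $\beta>1$. With probability at least $1-1/\beta$, Algorithm 1 satisfies*
$$\|\hat{\mathcal X}-\mathcal X\|_F\le\sqrt R\,\|M_{:\mathbf j}P-M\|\le 5R\sqrt K\;\Phi(2\beta K)\,\Phi(2\beta LR)\;\sigma_{K+1}(M).$$

For $L=K$, the loss is therefore at most
$$10\beta R^3\exp\!\Big(\pi\sqrt{N\log(2\beta R^2)/3}\Big),$$
whatever the mode sizes are. Malik and Becker (2020) also bound the condition number of the sketched matrix, using on the order of $3^NR^2$ rows. We obtain a subexponential bound with $R$ rows.

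**Proposition 2** (Conditioning). *Let $\Omega$ be a complex Gaussian sketch with $L\ge R$ rows, let $\beta>1$, and let $U$ be an orthonormal basis of the range of $M$. With probability at least $1-1/\beta$,*
$$\kappa(\Omega_{\mathbb R}U)\le\Phi(2\beta R)\,\Phi(2\beta LR).$$

Both results come from the following inequality, proved in Section 6.1.

**Proposition 3** (Fractional moments of a Gaussian matrix). *Let $W=\sum_{i=1}^q g_iW_i$, where the $W_i$ are complex matrices of a common size and the $g_i$ are independent standard complex Gaussians. For $0<\theta<1$,*
$$\mathbb E\operatorname{tr}(W^*W)^\theta\le\frac{\Gamma(1+\theta)}2\Big[\operatorname{tr}\Big(\sum_iW_i^*W_i\Big)^\theta+\operatorname{tr}\Big(\sum_iW_iW_i^*\Big)^\theta\Big].$$

Equality holds for diagonal matrices. The exact constant matters, because it is raised to the power $N$ in the next result, which is proved in Section 6.2.

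**Proposition 4** (Fractional moments of a low-rank tensor). *Let $\omega^\top$ be a row of a complex Gaussian sketch. Let $B$ be a matrix whose columns lie in the span of $R$ Kronecker vectors. For $0<\theta<1$,*
$$\mathbb E\|\omega^\top B\|^{2\theta}\le R^{1-\theta}\,\Gamma(1+\theta)^N\,\|B\|_F^{2\theta}.$$

For one Kronecker vector this is an equality. Thus $R$ terms cost at most a factor $R$, however much they cancel.

**Remark 1.** The real analogue of Proposition 3, with $\mathbb E|\xi|^{2\theta}$ in place of $\Gamma(1+\theta)$ for a real standard Gaussian $\xi$, is false. Take for $W_1$ and $W_2$ the planar rotations by $0$ and $\pi/2$.

**Remark 2.** Low tensor train rank cannot replace low CP rank. The unit vector $x=\big((e_1\otimes e_1+e_2\otimes e_2)/\sqrt2\big)^{\otimes N/2}$ has tensor train ranks at most 2. However, $\mathbb E\log|\omega^\top x|^2=-\gamma N+(1-\log2)N/2$, compared with $-\gamma N$ for a unit Kronecker vector.

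## 4 Lower Bounds

We first show that no rank-one sketch improves on Proposition 1. The proof is in Section 6.4.

**Proposition 5** (All rank-one sketches). *There is an absolute constant $C_0$ with the following property. Fix $\eta\in(0,1)$. Let $K,L,R$ depend on $N\to\infty$, with $K\le R/2$, $R\to\infty$ and $\log(LR)=o(N)$. Let all mode sizes equal an integer $I$ that is sufficiently large in terms of $N$ and $R$. For every rank-one sketch with $L$ rows, there is an input on which the loss is at least*
$$\exp\!\Big((1-\eta)\,\pi\sqrt{N\log R/12}-C_0\sqrt{N\log(KL)}\Big)$$
*with probability $1-o(1)$.*

Suppose that $L\ge K$, $\log(KL)=o(\log R)$ and $\log R=o(N)$. Propositions 1 and 5 then identify the best worst-case loss of Algorithm 1 with a rank-one sketch as
$$\exp\!\Big((1+o(1))\,\pi\sqrt{N\log R/12}\Big),$$
and the complex Gaussian sketch attains it.

The two sketches previously used for tensor ID are exponentially worse. The next two results are proved in Section 6.5.

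**Proposition 6** (Real Gaussian sketch and TensorSketch). *Let $\beta>1$. In each case below, there is an input on which the stated bound holds with probability at least $1-1/\beta$.*

1. *For the real Gaussian sketch with $I_n=3$, $K=N+1$, $R=N+2$ and $L\ge K$, the loss is at least $2^{N/2}/\big(2R^{3/2}\Phi(\beta KL)^3\big)$.*
2. *For TensorSketch with $I_n=2$, $K=1$, $R=2$ and any $L$, the loss is at least $(16/15)^N/(5\beta\sqrt L)$.*

For fixed $\beta$ and $\log L=o(N)$, the first bound is $2^{N/2-o(N)}$. On the same input, the complex sketch with $K$ rows loses only $\exp(O(\sqrt{N\log N}))$.

For conditioning, the obstruction applies to every real distribution.

**Proposition 7** (All real rank-one sketches). *Let $I_n=2$ and $\beta>1$, and let $\Omega$ be any rank-one sketch with $L$ rows and real factors. There is an input with $R=N+1$ for which, with probability at least $1-1/\beta$,*
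$$\kappa(\Omega U)\ge2^{N/2}/\Phi(\beta L)^3,$$
*where $U$ is an orthonormal basis of the range of $M$.*

**Remark 3.** The proofs of Propositions 5 and 6 show that the wrong terms are selected. Refitting the weights afterwards therefore does not help.

## 5 Complexity Analysis

Suppose each factor matrix has at most $\mathrm{nnz}$ nonzero entries, and ignore the cost of generating random variables. An entry of $\Omega M$ is a product of $N$ inner products. Complex factors thus change the cost of the Gaussian sketch only by a constant, and the matrix ID is applied to a real $2L\times R$ matrix. Table 1 summarizes the comparison.

**Table 1.** Sketching cost and worst-case loss, for fixed $\beta$.

| Sketch | Rows $L$ | Cost of forming $Y$ | Loss |
|---|---|---|---|
| TensorSketch (Malik and Becker, 2020) | $\ge2(2+3^N)\beta K^2$ | $N(\mathrm{nnz}+RL\log L)$ | $O(R\sqrt{KR\tilde I})$ |
| TensorSketch (Prop. 6) | $e^{o(N)}$ | $N(\mathrm{nnz}+RL\log L)$ | $\ge(16/15)^{N-o(N)}$ |
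| Real Gaussian (Prop. 6) | $e^{o(N)}$ | $NL\,\mathrm{nnz}$ | $\ge2^{N/2-o(N)}$ |
| Complex Gaussian (Prop. 1) | $K$ | $NK\,\mathrm{nnz}$ | $\le R^3e^{O(\sqrt{N\log R})}$ |

## 6 Proofs

### 6.1 Proof of Proposition 3

We regard both sides as functions of the covariance of the Gaussian coefficients, and apply a maximum principle.

Fix a nonzero tuple $(W_1,\dots,W_q)$ and write $W(z)=\sum_i z_iW_i$. For a positive definite $\Sigma\in\mathbb C^{q\times q}$, let $z$ be a circular complex Gaussian vector with $\mathbb Ezz^*=\Sigma$. Define
$$C(\Sigma)=\sum_{i,i'}\Sigma_{ii'}W_{i'}^*W_i,\qquad D(\Sigma)=\sum_{i,i'}\Sigma_{ii'}W_iW_{i'}^*,$$
$$u(\Sigma)=\mathbb E\operatorname{tr}\big(W(z)^*W(z)\big)^\theta,\qquad v(\Sigma)=\tfrac12\big(\operatorname{tr}C(\Sigma)^\theta+\operatorname{tr}D(\Sigma)^\theta\big).$$
We must show that $u(\mathrm{Id})\le\Gamma(1+\theta)\,v(\mathrm{Id})$.

Let $H_1,\dots,H_{q^2}$ be an orthonormal basis of the Hermitian $q\times q$ matrices. Then
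$$\sum_a(H_a)_{ii'}(H_a)_{pp'}=\delta_{ip'}\delta_{i'p},\qquad\text{and hence}\qquad\sum_aH_a^2=q\,\mathrm{Id}.\tag{2}$$
For a function $f$ of $\Sigma$, define
$$\Delta f=\sum_a\frac{d^2}{dt^2}f(\mathrm{Id}+tH_a)\Big|_{t=0}.$$

**Lemma 1.** *The function $u$ is smooth, and $\Delta u=-\theta(1-\theta)\,u(\mathrm{Id})$.*

*Proof.* The integrand is continuous and grows polynomially, so we may differentiate the Gaussian density under the integral. At $\Sigma=\mathrm{Id}+tH$, its logarithm is a constant plus
$$-\log\det(\mathrm{Id}+tH)-z^*(\mathrm{Id}+tH)^{-1}z.$$
The first two derivatives at $t=0$ are $\operatorname{tr}H(zz^*-\mathrm{Id})$ and $\operatorname{tr}H^2-2z^*H^2z$. Put $\rho=\|z\|^2$. Summing the square of the first derivative and the second derivative over the basis gives
$$(\rho^2-2\rho+q)+(q^2-2q\rho).$$
Hence, with $z$ standard,
$$\Delta u=\mathbb E\Big[\big(\rho^2-2(q+1)\rho+q(q+1)\big)\operatorname{tr}\big(W(z)^*W(z)\big)^\theta\Big].$$
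The trace is $\rho^\theta$ times a function of $z/\|z\|$. This direction is independent of $\rho$, which has a gamma distribution with shape $q$. With $b=q+\theta$, it follows that $\Delta u$ is $u(\mathrm{Id})$ times
$$b(b+1)-2(q+1)b+q(q+1)=\theta^2-\theta.\qquad\square$$

**Lemma 2.** *The function $v$ is smooth, and $\Delta v\le-\theta(1-\theta)\,v(\mathrm{Id})$. The inequality is strict if the $W_i$ are column vectors spanning a space of dimension at least 2.*

*Proof.* Remove the common kernel of the $W_i$ and the common kernel of the $W_i^*$. This leaves $v$ unchanged and makes $C(\Sigma)$ and $D(\Sigma)$ positive definite, so $v$ is smooth. After unitary changes of basis, we may assume that $D=D(\mathrm{Id})=\operatorname{diag}(x_j)$ and $C=C(\mathrm{Id})=\operatorname{diag}(y_k)$. The numbers $w_{jk}=\sum_i|(W_i)_{jk}|^2$ then satisfy
$$\sum_kw_{jk}=x_j,\qquad\sum_jw_{jk}=y_k.\tag{3}$$

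Let $d\mu(s)=\pi^{-1}\sin(\pi\theta)\,s^{\theta-1}ds$ on $(0,\infty)$, so that $x^{\theta-1}=\int(x+s)^{-1}d\mu(s)$. Define
$$\varphi(x,y)=\int\frac{d\mu(s)}{(x+s)(y+s)}=\frac{y^{\theta-1}-x^{\theta-1}}{x-y},\qquad\varphi(x,x)=(1-\theta)x^{\theta-2}.$$
Extend $C(\cdot)$ linearly to all Hermitian matrices, and put $G_s=(C+s\,\mathrm{Id})^{-1}$. The first derivative of $\operatorname{tr}(C+tC(H))^\theta$ is $\theta\operatorname{tr}[(C+tC(H))^{\theta-1}C(H)]$. Differentiating once more with the integral formula, and using (2), gives
$$-\frac1\theta\Delta\operatorname{tr}C^\theta=\int\sum_a\operatorname{tr}\big[G_sC(H_a)G_sC(H_a)\big]\,d\mu(s)=\int\operatorname{tr}Z_s^2\,d\mu(s),$$
where $Z_s=\sum_iW_iG_sW_i^*$.

Let $Q_s=D(D+s\,\mathrm{Id})^{-1}$. Since $Z_s-Q_s$ is Hermitian,
$$\operatorname{tr}Z_s^2\ge2\operatorname{tr}Z_sQ_s-\operatorname{tr}Q_s^2=2\sum_{j,k}\frac{w_{jk}x_j}{(x_j+s)(y_k+s)}-\sum_j\frac{x_j^2}{(x_j+s)^2}.$$
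Integrating yields
$$-\frac1\theta\Delta\operatorname{tr}C^\theta\ge2\sum_{j,k}w_{jk}\,x_j\,\varphi(x_j,y_k)-(1-\theta)\operatorname{tr}D^\theta.$$
The same argument for the transposed tuple gives this inequality with $C,D$ and $x,y$ exchanged. Averaging the two, we obtain
$$-\frac1\theta\Delta v\ge\sum_{j,k}w_{jk}(x_j+y_k)\,\varphi(x_j,y_k)-(1-\theta)\,v(\mathrm{Id}).\tag{4}$$

We claim that
$$(x+y)\,\varphi(x,y)\ge(1-\theta)(x^{\theta-1}+y^{\theta-1}),\tag{5}$$
with equality only if $x=y$. By symmetry, assume $x=e^{2t}y$ with $t>0$. Then (5) reads $\tanh((1-\theta)t)\ge(1-\theta)\tanh t$. This holds strictly, because $\tanh$ is strictly concave on $[0,\infty)$ and vanishes at 0.

By (3) and (5), the sum in (4) is at least
$$(1-\theta)(\operatorname{tr}D^\theta+\operatorname{tr}C^\theta)=2(1-\theta)\,v(\mathrm{Id}).$$
This proves the inequality. For column vectors, $C$ is the scalar $y_1=\sum_jx_j$. If their span has dimension at least 2, then every $x_j$ is smaller than $y_1$, and (5) is strict in every term. $\square$

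*Proof of Proposition 3.* Let $\tilde v$ be the function $v$ for the tuple of column vectors $(\operatorname{vec}W_i)$, and fix $\varepsilon>0$. Consider the ratio
$$\frac{u(\mathrm{Id})}{v(\mathrm{Id})+\varepsilon\tilde v(\mathrm{Id})}$$
as a function of nonzero tuples of the given length and matrix size. It is continuous and invariant under scaling, so it attains a maximum $c>0$. Fix a maximizing tuple.

Evaluating $u$, $v$ and $\tilde v$ at $\Sigma$ is the same as evaluating them at $\mathrm{Id}$ for the nonzero tuple $W_k'=\sum_i(\Sigma^{1/2})_{ik}W_i$. Therefore $f=c(v+\varepsilon\tilde v)-u$ is nonnegative and vanishes at $\mathrm{Id}$. It follows that $\Delta f\ge0$.

If the $W_i$ spanned a space of dimension at least 2, Lemmas 1 and 2 would give $\Delta f<-\theta(1-\theta)f(\mathrm{Id})=0$. So the $W_i$ are all multiples of one matrix. In that case $u(\mathrm{Id})=\Gamma(1+\theta)v(\mathrm{Id})$, and hence $c\le\Gamma(1+\theta)$.

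Thus every tuple satisfies $u(\mathrm{Id})\le\Gamma(1+\theta)\big(v(\mathrm{Id})+\varepsilon\tilde v(\mathrm{Id})\big)$. Let $\varepsilon\to0$. $\square$

### 6.2 Proof of Proposition 4

Write $F(W)=\sum_i\sigma_i(W)^{2\theta}$. The two traces on the right side of Proposition 3 are the values of $F$ on the $W_i$ stacked vertically and horizontally.

Apply the proposition to $\omega^\top B$ as a linear function of $\omega_1$, with the other factors fixed. Each of the two stacked matrices is linear in $\omega_2$, so we can apply it again, and so on. After $N$ steps,
$$\mathbb E\|\omega^\top B\|^{2\theta}\le\Gamma(1+\theta)^N\,2^{-N}\sum_{S\subseteq[N]}F(B_{(S)}).$$
Here $B_{(S)}$ rearranges the entries of $B$, with the modes in $S$ indexing rows. The remaining modes and the column index of $B$ index its columns.

By assumption, $B=\sum_{r=1}^R\big(\bigotimes_na_r^{(n)}\big)z_r^\top$ for some vectors $a_r^{(n)}$ and $z_r$. Each summand becomes a matrix of rank at most one in $B_{(S)}$, so $\operatorname{rank}B_{(S)}\le R$. Hölder's inequality gives $F(B_{(S)})\le R^{1-\theta}\|B\|_F^{2\theta}$. $\square$

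### 6.3 Proofs of Propositions 1 and 2

**Lemma 3.** *Let $Z\ge0$, $A\ge1$, $V>0$ and $\beta>1$. Suppose that $\mathbb EZ^\theta\le A\exp\big(V\theta^2/(1-\theta)\big)$ for all $\theta\in(0,1)$. Then, with probability at least $1-1/\beta$,*
$$Z\le\beta A\exp\big(2\sqrt{V\log(\beta A)}\big).$$
*This bound equals $\Phi(\beta A)^2$ if $V=\pi^2N/12$, and is at most $\Phi(\beta A)^3$ if $V=\pi^2N/8$.*

*Proof.* Put $\tau=\log(\beta A)$. By Markov's inequality, $\log Z\le\tau/\theta+V\theta/(1-\theta)$ with the stated probability. Choose $\theta$ so that $\theta/(1-\theta)=\sqrt{\tau/V}$. $\square$

The next lemma is a form of the negative second moment identity (Tao and Vu, 2010).

**Lemma 4.** *Let $G$ be a real or complex matrix with $k$ columns and at least $k$ independent rows $g_l^\top$. Let $0<p\le2$. Suppose that $\mathbb E|g_l^\top c|^{-p}\le m$ for all $l$ and all unit vectors $c$ over the same field. Then $\mathbb E\,\sigma_{\min}(G)^{-p}\le km$.*

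*Proof.* Deleting rows cannot increase $\sigma_{\min}$, so assume that $G$ is square. For each $l$, choose a unit vector $c_l$ that is annihilated by the other rows and depends only on them. Almost surely every $g_l^\top c_l$ is nonzero, and then $G^{-1}$ has columns $c_l/(g_l^\top c_l)$. Hence
$$\sigma_{\min}(G)^{-p}\le\|G^{-1}\|_F^p\le\sum_l|g_l^\top c_l|^{-p}.$$
Take expectations, conditioning in each term on the other rows. $\square$

**Lemma 5.** *Let $\Omega$ be a complex Gaussian sketch with $L$ rows. Each of the following holds with probability at least $1-1/\beta$.*

1. *For a fixed $B$ with at most $R$ columns, all in the range of $M$, we have $\|\Omega B\|_F\le e^{-\gamma N/2}\,\Phi(\beta LR)\,\|B\|$.*
2. *For a fixed $U$ with $k\le L$ orthonormal columns, we have $\sigma_{\min}(\Omega U)\ge e^{-\gamma N/2}/\Phi(\beta k)$.*

*Proof.* The Taylor series of $\log\Gamma$ gives
$$\log\Gamma(1\pm\theta)\pm\gamma\theta=\sum_{j\ge2}\frac{\zeta(j)(\mp\theta)^j}{j}\le\frac{\pi^2}{12}\,\frac{\theta^2}{1-\theta}.\tag{6}$$

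For the first claim, assume $B\ne0$. We use subadditivity of $t^\theta$ over the rows, Proposition 4, and $\|B\|_F^2\le R\|B\|^2$. These give
$$\mathbb E\|\Omega B\|_F^{2\theta}\le LR\,\Gamma(1+\theta)^N\|B\|^{2\theta}.$$
By (6), Lemma 3 applies to $Z=e^{\gamma N}\|\Omega B\|_F^2/\|B\|^2$ with $A=LR$ and $V=\pi^2N/12$.

For the second claim, contract one mode of a unit tensor with a standard complex Gaussian vector. The squared norm of the result is distributed as $\sum_ip_i|g_i|^2$, where $p_i\ge0$ and $\sum_i p_i=1$. By convexity of $t^{-\theta}$, its moment of order $-\theta$ is at most $\Gamma(1-\theta)$. Repeating over all modes shows that
$$\mathbb E|\omega^\top x|^{-2\theta}\le\Gamma(1-\theta)^N\quad\text{for every unit }x.$$
Lemma 4 gives $\mathbb E\,\sigma_{\min}(\Omega U)^{-2\theta}\le k\,\Gamma(1-\theta)^N$. Now apply Lemma 3 to $Z=e^{-\gamma N}\sigma_{\min}(\Omega U)^{-2}$ with $A=k$. $\square$

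*Proof of Proposition 1.* The deterministic part is the usual argument for a sketched ID (Woolfe et al., 2008). Write $M=M_K+M_\perp$, where $M_K$ is the rank-$K$ truncated SVD. Let $U$ be an orthonormal basis of the range of $M_K$. The columns of $M_\perp$ lie in the range of $M$, and $\|M_\perp\|=\sigma_{K+1}(M)$.

Put $Q=\mathrm{Id}-\mathrm{Id}_{:\mathbf j}P$. By Fact 1, $\|Q\|^2\le1+4K(R-K)\le\nu^2$ and
$$\|YQ\|\le\nu\,\sigma_{K+1}(Y)\le\nu\,\|\Omega M_\perp\|_F.$$
Since $\Omega_{\mathbb R}M_KQ=YQ-\Omega_{\mathbb R}M_\perp Q$, we obtain
$$\|MQ\|\le\frac{\|\Omega_{\mathbb R}M_KQ\|}{\sigma_{\min}(\Omega U)}+\nu\|M_\perp\|\le\frac{2\nu\,\|\Omega M_\perp\|_F}{\sigma_{\min}(\Omega U)}+\nu\|M_\perp\|.$$
Apply both parts of Lemma 5 with $2\beta$ in place of $\beta$. The factors $e^{-\gamma N/2}$ cancel, leaving
$$\|MQ\|\le\nu\big(1+2\,\Phi(2\beta K)\Phi(2\beta LR)\big)\,\sigma_{K+1}(M).$$
The product of the two values of $\Phi$ is at least 2, so the bracket is at most $5/2$ times that product. Finally, $\|\hat{\mathcal X}-\mathcal X\|_F=\|MQ\mathbf 1\|\le\sqrt R\,\|MQ\|$. $\square$

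*Proof of Proposition 2.* We have $\kappa(\Omega_{\mathbb R}U)\le\|\Omega U\|_F/\sigma_{\min}(\Omega U)$. Apply Lemma 5 with $B=U$ and with $2\beta$ in place of $\beta$. $\square$

### 6.4 Proof of Proposition 5

We use Bernstein's inequality and the moderate deviation principle.

**Fact 2** (Vershynin, 2018, Theorem 2.8.1; Dembo and Zeitouni, 1998, Theorem 3.7.1). *Let $S$ be a sum of $N$ independent centered variables $\xi_n$ with $\mathbb Ee^{|\xi_n|/b}\le2$.*

1. *There is $c=c(b)>0$ such that $\mathbb P(S>t)\le e^{-ct^2/N}$ for $0\le t\le N$.*
2. *Suppose the $\xi_n$ are copies of a fixed variable with variance $s^2>0$. If $t/\sqrt N\to\infty$ and $t/N\to0$, then $\log\mathbb P(S>t)=-(1+o(1))\,t^2/(2s^2N)$.*

By Fubini's theorem, it suffices to give a random input for which the claim holds for every fixed $\Omega$, with a failure probability that is $o(1)$ uniformly in $\Omega$. Put
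$$a=\pi\sqrt{N\log R/12},\qquad\varepsilon=\tfrac14\exp\big(-(1-\eta)a+C_0\sqrt{N\log(KL)}\big),$$
with $C_0$ chosen below. Let $x_r=I^{-N/2}\bigotimes_ng_r^{(n)}$, where the $g_r^{(n)}\in\mathbb R^I$ are independent standard Gaussian vectors. Take
$$M=[\,x_1,\dots,x_K,\ \varepsilon x_{K+1},\dots,\varepsilon x_R\,].$$

For large $I$, the law of large numbers puts all singular values of $[x_1,\dots,x_R]$ in $[1/2,2]$ with probability at least $1-1/N$. Then $0<\sigma_{K+1}(M)\le2\varepsilon$. If $\mathbf j$ omits an index in $[K]$, the error is at least $1/2$. The loss is then at least $1/(4\varepsilon)$, as claimed. It remains to show that an index is omitted.

Fix a nonzero complex vector $w$, and let $g$ be a real standard Gaussian vector. Diagonalize the quadratic form $|w^\top g|^2$, which has rank at most 2, and use polar coordinates. This gives
$$\log|w^\top g|=\mathrm{const}+\tfrac12\log E+\tfrac12\log(\cos^2\psi+\lambda\sin^2\psi),\tag{7}$$
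where $0\le\lambda\le1$, $E$ is standard exponential, and $\psi$ is an independent uniform angle. The last term lies between $\log|\cos\psi|$ and 0. So after centering, both random terms and their sum satisfy the hypothesis of Fact 2 with an absolute $b$.

Write $\log|(\Omega x_r)_l|=m_l+S_{lr}$, where $m_l$ is the mean, and let $m=\max_lm_l$. Apply Fact 2(1) with $t=c^{-1/2}\sqrt{N\log(KL)}+\eta a/4$. A union bound shows that, with probability $1-o(1)$, we have $S_{lr}\le t$ for all $l\in[L]$ and $r\in[K]$. For large $N$, we also have $\sqrt{KL}\le\exp\sqrt{N\log(KL)}$. With $C_0=1+c^{-1/2}$, it follows that
$$\|Y_{:[K]}\|\le\exp\big(m+C_0\sqrt{N\log(KL)}+\eta a/4\big).\tag{8}$$

Now fix a row $l$ with $m_l=m$. Split $S_{lr}=S_r'+S_r''$ into the centered radial and angular contributions from (7). These variables are independent. Since $\tfrac12\log E$ has variance $\pi^2/24$, Fact 2(2) gives
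$$\mathbb P\big(S_r'>(1-\eta/4)a\big)=R^{-(1-\eta/4)^2+o(1)}.$$
There are at least $R/2$ indices $r>K$, so with probability $1-o(1)$ the largest of their $S_r'$ exceeds $(1-\eta/4)a$. At the maximizing index, $S_r''$ is still centered with variance $O(N)=o(a^2)$. Hence $S_r''\ge-\eta a/4$ with probability $1-o(1)$, and
$$\|Y\|\ge\varepsilon\exp\big(m+(1-\eta/2)a\big).$$

Together with (8), this gives $\|Y\|/\|Y_{:[K]}\|\ge e^{\eta a/4}/4$. Since $\log R=o(a)$, the ratio exceeds $2R\ge\nu$ for large $N$. By Fact 1(3) with $i=1$, the selected set is not $[K]$. $\square$

### 6.5 Proofs of Propositions 6 and 7

Let $\xi$ be a real standard Gaussian. In polar coordinates, $|\xi|$ is distributed as $(\rho/2)|1+z|$. Here $\rho$ is the length of a planar standard Gaussian vector, and $z$ is independent and uniform on the unit circle. For $0<\theta<1$, the reflection formula and the product formula for the cosine give
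$$\mathbb E|\xi|^\theta\;\mathbb E|\xi|^{-\theta}=\frac1{\cos(\pi\theta/2)}\le\exp\Big(\frac{\pi^2}8\,\frac{\theta^2}{1-\theta}\Big).\tag{9}$$

Put $m_\theta=\mathbb E|1+z|^{-\theta}$. By Parseval's identity,
$$\mathbb E|1+tz|^{-\theta}=\sum_{k\ge0}\binom{-\theta/2}{k}^2t^{2k}\qquad(0\le t\le1).$$
This increases with $t$. Hence $m_\theta\ge1$, and for complex $b_0,b_1$,
$$\mathbb E|b_0+b_1z|^{-\theta}\le m_\theta\,\max(|b_0|,|b_1|)^{-\theta}.\tag{10}$$

Let $\phi_r=\pi r/(N+1)$ for $r\in[N+1]$. The square matrix
$$\big(e^{\mathrm i(2k-N)\phi_r}\big)_{0\le k\le N,\ r\in[N+1]}\tag{11}$$
is $\sqrt{N+1}$ times a unitary matrix.

*Proof of Proposition 6(1).* Let $B$ have the $K=N+1$ columns $(\cos\phi_r,\sin\phi_r,0)^{\otimes N}$. Take
$$M=[\,B,\ \varepsilon e_3^{\otimes N}\,],\qquad\varepsilon=\frac1{2R\,\Phi(\beta KL)^3}.$$
The entries of $B^\top B$ are
$$\cos^N(\phi_r-\phi_s)=2^{-N}\sum_k\binom Nk e^{\mathrm i(2k-N)(\phi_r-\phi_s)}.$$
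By (11), its eigenvalues are $K2^{-N}\binom Nk$. Therefore $0<\sigma_{K+1}(M)\le\sqrt K\,2^{-N/2}$.

We show that the sketch does not detect this small singular value. Fix a real unit vector $c$ and a row $\omega^\top$. Write the first two coordinates of $\omega_n$ as $\rho_n(\cos\psi_n,\sin\psi_n)$, and put $z_n=e^{-2\mathrm i\psi_n}$. Expanding the product of cosines gives
$$|\omega^\top Bc|=\prod_n\frac{\rho_n}2\cdot\Big|\sum_{S\subseteq[N]}\hat c_{|S|}\prod_{n\in S}z_n\Big|,\qquad\hat c_k=\sum_rc_re^{\mathrm i(2k-N)\phi_r}.$$
By (11), there is a set $S$ with $|\hat c_{|S|}|\ge1$. Apply (10) to one variable at a time, keeping the coefficient of $z_n$ if $n\in S$ and the constant term otherwise. This gives
$$\mathbb E|\omega^\top Bc|^{-\theta}\le\big(m_\theta\,\mathbb E(\rho/2)^{-\theta}\big)^N=\big(\mathbb E|\xi|^{-\theta}\big)^N.$$
By Lemma 4, $\mathbb E\,\sigma_{\min}(\Omega B)^{-\theta}\le K(\mathbb E|\xi|^{-\theta})^N$.

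The vector $y=\Omega e_3^{\otimes N}$ is independent of $\Omega B$, and $\mathbb E\|y\|^\theta\le L(\mathbb E|\xi|^\theta)^N$. By (9) and Lemma 3, with probability at least $1-1/\beta$,
$$\|y\|\le\Phi(\beta KL)^3\,\sigma_{\min}(\Omega B).$$
Suppose that on this event $\mathbf j$ contained the last index. Since $\nu<2R$, we would have
$$\nu\,\sigma_K(Y_{:\mathbf j})\le\nu\varepsilon\|y\|<\sigma_{\min}(\Omega B)\le\sigma_K(Y),$$
contradicting Fact 1(3). So the last term is dropped. It is orthogonal to all the others, and the error is at least $\varepsilon$. Dividing by $\sqrt K\,2^{-N/2}$ proves the bound. $\square$

*Proof of Proposition 6(2).* Let $x=\big((e_1+e_2)/\sqrt2\big)^{\otimes N}$. Take
$$M=[\,x,\ \varepsilon e_1^{\otimes N}\,],\qquad\varepsilon=3\beta\sqrt L\,(15/16)^N.$$
By (1), $\|Te_1^{\otimes N}\|=1$ and
$$\|Tx\|^2=\frac1L\sum_{k=0}^{L-1}\prod_{n=1}^N(1+t_{kn}),\qquad t_{kn}=s_n(1)s_n(2)\cos\frac{2\pi k(h_n(1)-h_n(2))}L.$$
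For fixed $k$, the $t_{kn}$ are independent and symmetric, with
$$\mathbb Et_{kn}^2=\tfrac12+\tfrac12\big|\mathbb Ee^{4\pi\mathrm ikh_n(1)/L}\big|^2\ge\tfrac12.$$
Since $(\sqrt{1+t}+\sqrt{1-t})/2\le1-t^2/8$, we get $\mathbb E\sqrt{1+t_{kn}}\le15/16$. Hence $\mathbb E\|Tx\|\le\sqrt L\,(15/16)^N$.

By Markov's inequality, $\|Tx\|\le\varepsilon/3$ with probability at least $1-1/\beta$. As $\nu<3$, Fact 1(3) then forces the second term to be selected. The error is at least $\sqrt{1-2^{-N}}\ge1/\sqrt2$, while $0<\sigma_2(M)\le\varepsilon$. $\square$

*Proof of Proposition 7.* By Fubini's theorem, we may again fix $\Omega$ and choose the input at random. Let $\alpha_1,\dots,\alpha_N$ be independent uniform angles, and let $M$ have columns
$$b_r=\bigotimes_n\big(\cos(\phi_r+\alpha_n),\ \sin(\phi_r+\alpha_n)\big),\qquad r\in[N+1].$$
With $e_+=(1,\mathrm i)/\sqrt2$, we have $(\cos\phi,\sin\phi)=(e^{-\mathrm i\phi}e_++e^{\mathrm i\phi}\bar e_+)/\sqrt2$. Expanding and using (11) shows that $\sum_re^{\mathrm iN\phi_r}b_r$ is a nonzero multiple of $e_+^{\otimes N}$.

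Every real $w\in\mathbb R^2$ satisfies $|w^\top e_+|=\|w\|/\sqrt2$. A real matrix has the same operator norm on real and complex vectors, so
$$\|\Omega U\|\ge\|\Omega e_+^{\otimes N}\|=2^{-N/2}\|\Omega\|_F.$$

On the other hand, $|(\Omega b_1)_l|$ is $2^{-N}$ times the norm of row $l$, multiplied by $N$ independent copies of $|1+z|$. Thus $Z=2^N\|\Omega b_1\|/\|\Omega\|_F$ satisfies $\mathbb EZ^\theta\le L(\mathbb E|1+z|^\theta)^N$. The left side of (9) is
$$\mathbb E|1+z|^\theta\cdot m_\theta\cdot\mathbb E\rho^\theta\,\mathbb E\rho^{-\theta},$$
which is at least $\mathbb E|1+z|^\theta$. Lemma 3 therefore gives
$$\sigma_{\min}(\Omega U)\le\|\Omega b_1\|\le2^{-N}\,\Phi(\beta L)^3\,\|\Omega\|_F$$
with probability at least $1-1/\beta$. Dividing the two bounds completes the proof. $\square$

## 7 Conclusion

We have determined how the error of sketched tensor ID grows with the order of the tensor when the sketch has few rank-one rows. With complex Gaussian factors the loss is $\mathrm{poly}(R)\exp(O(\sqrt{N\log R}))$, and the exponent is optimal when $K$ and $L$ are small compared with $R$. With real Gaussian factors or TensorSketch, the worst-case loss is exponential.

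These results assume exact arithmetic and improve on exponential bounds when $N$ is large compared with $\log R$. We have not run numerical experiments. For arbitrary real rank-one sketches, we have proved an exponential lower bound on distortion only. Whether all of them also incur an exponential loss in Algorithm 1 remains open.
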